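# The price of studentization for two-sample U-statistics of every order

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-MMD test obtains a standard normal null limit by sample splitting and studentization. In high dimensions this costs a factor $\sqrt2$ in signal-to-noise ratio. We find the smallest possible cost for completely degenerate U-statistics of any order $r\ge2$.

We consider all statistics whose numerator is a fixed linear combination of the kernel values, and whose variance estimate is a positive semidefinite quadratic form in them that is consistent under an isotropic high-dimensional null. Suppose that the size of such a test converges to $\alpha$ throughout a simple Gaussian family, at even one level $\alpha\ne1/2$. We prove that, against dense mean shifts, it then retains at most a fraction $(1-1/r)^{r-1}$ of the squared signal-to-noise ratio of the complete U-statistic. A split in the ratio $(r-1):1$ attains this bound and has a standard normal null limit under a fourth moment condition. The optimal cost therefore increases from $\sqrt2$ to $\sqrt e$ with the order.

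We also treat combinations of $K$ studentized terms, required to be asymptotically independent standard normals even when each term uses its own kernel. The optimal fraction is then $\gamma_K$, where $\gamma_0=0$ and $\gamma_k=\{(r-1)/(r-\gamma_{k-1})\}^{r-1}$. For $r=2$ this is the Turán density $K/(K+1)$.

## 1 Introduction

We observe $n$ independent pairs $Z_i=(X_i,Y_i)\sim P\times Q$ and test $H_0:P=Q$. Many statistics for this problem average a symmetric function $h$ over all $r$-tuples of pairs. The kernel-MMD (Gretton et al., 2012) has $r=2$. A basic example of order $r$ is

$$h(z_1,\dots,z_r)=\int\prod_{i=1}^r\{f_u(x_i)-f_u(y_i)\}\,d\nu(u).\tag{1}$$

Its mean is $\int(Pf_u-Qf_u)^r\,d\nu(u)$. For even $r$ and $f_u=k(\cdot,u)$, this is the $r$th power of an $L^r$ distance between kernel mean embeddings. Taking the $f_u$ to be coordinates gives $\ell_r$-type mean statistics like those of He et al. (2021).

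Under the null, $h$ is *completely degenerate*: $\mathbb E\,h(z_1,\dots,z_{r-1},Z)=0$. The null limit of the U-statistic then depends on $h$ and $P$, so the threshold is usually found by resampling.

For $r=2$, Shekhar et al. (2022) avoid resampling by keeping only the kernel values that cross between two halves of the data, and then studentizing. Their cross-MMD statistic is asymptotically $N(0,1)$ in both low and high dimensions, at the cost of a factor of about $\sqrt2$. They leave the extension to higher degrees open. Kim and Ramdas (2024), who introduced the one-sample version, ask whether the $\sqrt2$ is necessary.

We address both questions for completely degenerate kernels, by finding the most efficient studentized statistic of each order. The main work is in the lower bounds, which assume no sample splitting or martingale structure.

**Paper outline.** Section 2 defines the statistics and states the results. Section 3 tabulates the optimal constants, and Section 4 lists open questions. The proofs are in the appendices.

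### 1.1 Overview of the results

Write $\mathbf h=(h(Z_I))_I$ for the vector of kernel values, indexed by the $r$-subsets $I$ of $\{1,\dots,n\}$. We study the statistics
$$T=\langle w,\mathbf h\rangle\big/\sqrt{\mathbf h^\top B\,\mathbf h},$$
where $w$ and $B$ are deterministic and $B$ satisfies the consistency condition of Definition 1. Against dense Gaussian alternatives, power is governed by an efficiency $e(w)\in[-1,1]$, which equals one for the complete U-statistic (Proposition 3). Define

$$\gamma_0=0,\qquad \gamma_k=\max_{0\le t\le1}\big\{\gamma_{k-1}t^r+r\,t^{r-1}(1-t)\big\}=\Big(\frac{r-1}{r-\gamma_{k-1}}\Big)^{r-1}.\tag{2}$$

Our first result is a construction. It combines $K$ studentized terms and has squared efficiency tending to $\gamma_K$. Its null limit is $N(0,1)$ whenever $\mathbb Eh^4/(\mathbb Eh^2)^2=o(n)$ (Theorem 2).

Our main result, Theorem 4, shows that a single studentized statistic cannot exceed $\gamma_1=(1-1/r)^{r-1}$ if its size converges to $\alpha$ on a Gaussian family of nulls. This needs to hold at only one level $\alpha\neq1/2$, for instance $0.05$. The proof shows that exactness at one level forces the numerator to have the limiting moments of a conditionally Gaussian variable. Gaussian isoperimetry turns these moments into the sharp constant.

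Theorem 5 shows that $\gamma_K$ is optimal for $K$ terms, under a stronger requirement: joint asymptotic normality when the terms may use different kernels.

### 1.2 Relation to earlier work

**Cross statistics.** The case $r=2$, $K=1$ of our construction is the paired form of the statistics of Kim and Ramdas (2024) and Shekhar et al. (2022). Our moment condition is of the same type as that of Shekhar et al. We do not need their additional condition on eigenvalues. Later work treats independence and interaction testing (Shekhar et al., 2023; Liu et al., 2025). Those statistics cross two halves of the sample and do not address completely degenerate kernels of order above two. The obvious extension to order $r$, with $r$ equal parts, retains only a fraction $r!/r^r$ of the squared signal-to-noise ratio. Ours retains more than $1/e$.

**Sequential constructions.** Studentizing successive batches separately is a known device; see Luedtke and van der Laan (2016) and Liu et al. (2024). What we add is the choice of batches for order $r$ and the matching lower bound. The martingale MMD of Chatterjee and Ramdas (2025) uses a single studentizer and weights $1/i$. It belongs to our class, with $e(w)^2\sim2/\log n$.

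**Proof techniques.** Obtaining a nonexistence result from exact size is in the spirit of Linnik's (1968) work on the Behrens–Fisher problem. Summing a moment sequence into a Cauchy integral is standard in the polynomial moment problem (Duistermaat and van der Kallen, 1998; Pakovich and Muzychuk, 2009). The independence of exponentials used in Lemma 12 is a classical Liouville-type fact (see Rosenlicht, 1972). The use of isoperimetry for Gaussian polynomials follows Borell's approach (see Ledoux, 1990). The decoupling step in Lemma 10 is that of Costello et al. (2006).

## 2 Deriving the optimal test

Throughout, $r\ge2$ and $K\ge1$ are fixed, and everything else may depend on $n$. We write $\Phi$, $\phi$ and $z_{1-\alpha}$ for the standard normal distribution function, density and $(1-\alpha)$-quantile.

**Definition 1.** A *design* is a sequence of deterministic pairs $(w,B)$, where $w$ is a vector and $B$ is a positive semidefinite matrix, both indexed by $r$-subsets, such that

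$$\|w\|_2=1,\qquad \operatorname{tr}B\to1,\qquad\|B\|_F\to0.$$

Its statistic is $T=S/\sqrt V$, where $S=\langle w,\mathbf h\rangle$ and $V=\mathbf h^\top B\mathbf h$. We set $T=0$ if $V=0$. Its *efficiency* is

$$e(w)=\binom nr^{-1/2}\sum_Iw_I.$$

Under the null, the entries of $\mathbf h$ are uncorrelated. So the trace condition says that $V$ is asymptotically unbiased for the variance of $S$. The Frobenius condition says that $V$ is consistent when the entries are independent standard normals, as they are in the isotropic high-dimensional limit. The weights may have either sign, and $B$ need not be related to $w$.

We now give the construction. Let $t_K=1$ and
$$t_{k-1}=t_k\,\frac{r-1}{r-\gamma_{k-1}},\qquad N_k=\lfloor t_kn\rfloor.$$
For $1\le k\le K$ and $N_{k-1}<i\le N_k$, define

$$U_i=\sum_{\substack{J\subset\{1,\dots,N_{k-1}\}\\|J|=r-1}}h(Z_i,Z_J),\qquad T_k=\frac{\sum_{N_{k-1}<i\le N_k}U_i}{\big(\sum_{N_{k-1}<i\le N_k}U_i^2\big)^{1/2}}.\tag{3}$$

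The term $T_k$ uses $n_k=(N_k-N_{k-1})\binom{N_{k-1}}{r-1}$ kernel values, and different terms use disjoint sets of values. Our test rejects when

$$\sum_{k=1}^Kc_kT_k>z_{1-\alpha},\qquad c_k=\Big(n_k\Big/\sum_jn_j\Big)^{1/2}.\tag{4}$$

For $K=1$, it builds a witness function from a fraction $1-1/r$ of the data and evaluates it on the rest.

Each $T_k$ is the statistic of a design $(w_k,B_k)$, with $\operatorname{tr}B_k=1$ and $\|B_k\|_F^2=1/(N_k-N_{k-1})$. Moreover,
$$e(w_k)^2=n_k\Big/\binom nr\to r(t_k-t_{k-1})t_{k-1}^{r-1}.$$
The ratio $t_{k-1}/t_k$ is the maximizer in (2). By induction, the first $k$ of these limits sum to $\gamma_kt_k^r$. Hence

$$\sum_kc_k\,e(w_k)\to\sqrt{\gamma_K}.\tag{5}$$

### 2.1 Gaussian limit under the null

**Theorem 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. Compute each $T_k$ in (3) with a symmetric, completely degenerate kernel $h_k$ such that $\mathbb Eh_k^2>0$ and $\mathbb Eh_k^4/(\mathbb Eh_k^2)^2=o(n)$. Then $(T_1,\dots,T_K)\Rightarrow N(0,I_K)$. In particular, the size of the test (4) converges to $\alpha$.*

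The distribution, the dimension and the kernels may all change with $n$, and the $K$ kernels need not be equal.

### 2.2 Power against dense local alternatives

Fix any sequence of dimensions $d=d_n\to\infty$. In the *Gaussian model*,
$$X_i\sim N(\mu\mathbf 1,I_d/2),\qquad Y_i\sim N(0,I_d/2),$$
and the null is $\mu=0$. The kernel is the following instance of (1):

$$h_\lambda(z_1,\dots,z_r)=\sum_{j=1}^d\lambda_j\prod_{i=1}^r(x_{ij}-y_{ij}),\qquad\lambda\in[0,\infty)^d\setminus\{0\}.\tag{6}$$

For $r=2$ this is the MMD with a weighted linear kernel. Varying $\lambda$ amounts to varying a diagonal covariance matrix. Under the null, $\mathbb Eh_\lambda^4\le9^r(\mathbb Eh_\lambda^2)^2$ by Fact 7, so Theorem 2 applies to every $\lambda$.

**Proposition 3.** *In the Gaussian model, let $\lambda_j=d^{-1/2}$ for all $j$, and let $\mu\ge0$ satisfy $\{d\binom nr\}^{1/2}\mu^r=\delta$ for a fixed $\delta\geq0$. Consider $K$ designs with $\langle w_j,w_k\rangle\to0$ for $j\ne k$, and a deterministic unit vector $c$. Then*

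$$\mathbb P\Big(\sum_kc_kT_k>z_{1-\alpha}\Big)=\Phi\Big(\delta\sum_kc_k\,e(w_k)-z_{1-\alpha}\Big)+o(1).$$

Thus the standardized complete U-statistic has limiting power $\Phi(\delta-z_{1-\alpha})$. By (5), the test (4) has limiting power $\Phi(\delta\sqrt{\gamma_K}-z_{1-\alpha})$.

### 2.3 Optimality

We first consider a single studentizer.

**Theorem 4.** *Fix $\alpha\in(0,1)$ with $\alpha\neq1/2$. Suppose that a design satisfies $\mathbb P(T>z_{1-\alpha})\to\alpha$ under the Gaussian null, for every sequence of weights $\lambda$ in (6). Then*

$$\limsup_{n\to\infty}e(w)^2\le\Big(1-\frac1r\Big)^{r-1}.$$

*Its limiting power in the setting of Proposition 3 is therefore at most that of the test (4) with $K=1$.*

For several studentizers, call $K$ designs *jointly Gaussian* if the following holds under the Gaussian null. For all sequences $\lambda^{(1)},\dots,\lambda^{(K)}$, with $T_k$ computed from $h_{\lambda^{(k)}}$, we have $(T_1,\dots,T_K)\Rightarrow N(0,I_K)$. The designs in (3) have this property by Theorem 2.

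**Theorem 5.** *Any $K$ jointly Gaussian designs satisfy*

$$\limsup_{n\to\infty}\sum_{k=1}^Ke(w_k)^2\le\gamma_K.$$

*In the setting of Proposition 3, no combination $\sum_kc_kT_k$ with $\|c\|_2=1$ has larger limiting power than the test (4).*

**Remark 6 (The hypotheses).**

(i) Theorem 4 is false at $\alpha=1/2$. For odd $r$, the complete U-statistic is symmetric under the Gaussian null, so the threshold zero has exact size and efficiency one.

(ii) Some restriction on the threshold is needed. A quantile obtained by randomly swapping $X_i$ and $Y_i$ calibrates the complete U-statistic.

(iii) Both theorems concern tests whose size converges to $\alpha$. They do not cover conservative tests.

(iv) The proofs use only limiting laws, so they also cover statistics that differ from those of a design by $o_P(1)$ in the Gaussian model. One example is the unpaired cross-MMD with equal sample sizes and the linear kernel.

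## 3 Numerical values

The table gives the optimal squared efficiency $\gamma_K$.

| | $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|
| $r=2$ | 0.500 | 0.667 | 0.750 |
| $r=3$ | 0.444 | 0.612 | 0.702 |
| $r=4$ | 0.422 | 0.589 | 0.681 |
| $r\to\infty$ | 0.368 | 0.531 | 0.626 |

For $r=2$, the optimal design has $K+1$ equal parts. Its kernel values form the complete $(K+1)$-partite graph, and $\gamma_K=K/(K+1)$.

For each fixed $r$, expanding (2) at its fixed point gives $1-\gamma_K\sim2(r-1)/(rK)$ as $K\to\infty$. Since $\delta$ grows like $n^{r/2}$, the loss corresponds to a factor $\gamma_K^{-1/r}$ in sample size.

## 4 Conclusion and open questions

With one consistent quadratic studentizer, asymptotically exact size at one level $\alpha\ne1/2$ costs a factor $(1-1/r)^{-(r-1)/2}$ in signal-to-noise ratio against dense alternatives. Sample splitting achieves this cost. Additional studentizers reduce it according to (2), which is optimal among jointly Gaussian designs.

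We do not know whether Theorem 5 holds when all terms must share one kernel, or when only their sum is required to be Gaussian. It would also be useful to know the best efficiency when the limiting size may lie anywhere in a small interval around $\alpha$.

## Appendix A. Background

In this appendix $\xi\sim N(0,I_n)$, and $\|f\|_q$ is the $L^q$ norm of $f(\xi)$. We write $\mathrm{He}_a$ for the monic Hermite polynomials and $\Delta$ for the Laplacian.

**Fact 7 (Gaussian polynomials; Janson, 1997).** Let $f$ be a polynomial of degree at most $D$.

(a) For $q\ge2$, $\|f\|_q\le(q-1)^{D/2}\|f\|_2$. Also, $\mathbb E\|\nabla^jf(\xi)\|_{\rm HS}^2\le D^j\|f\|_2^2$.

(b) Suppose that $f=\sum_af_a\xi^a$ is homogeneous of degree $D$, with symmetric coefficient tensor $F$. Its Wick polynomial is
$$Wf=\sum_af_a\prod_i\mathrm{He}_{a_i}(\xi_i)=e^{-\Delta/2}f,$$
and $\|Wf\|_2^2=\sum_aa!\,f_a^2=D!\,\|F\|_{\rm HS}^2$. In particular, $f-Wf$ has degree at most $D-2$, and its part of degree $D-2$ is $\Delta f/2$. If $f$ is harmonic, then $Wf=f$.

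**Fact 8 (Isoperimetry; Borell, 1975).** If $\mathcal K$ is closed and $\mathbb P(\xi\in\mathcal K)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,\mathcal K)>t)\le1-\Phi(t)$ for $t\ge0$.

**Fact 9 (Laguerre polynomials; Szegő, 1975, Chapter V).** The polynomials $L_i=L_i^{(1/2)}$ satisfy

$$\mathrm{He}_{2i+1}(x)=(-2)^i\,i!\,x\,L_i(x^2/2),\qquad\sum_{i\ge0}L_i(y)t^i=(1-t)^{-3/2}e^{-yt/(1-t)}\quad(|t|<1).$$

We also use an elementary moment bound. If $g$ is a Hilbert-valued, completely degenerate kernel of order $\ell$, then a sum over distinct $\ell$-subsets of $N$ observations satisfies

$$\mathbb E\Big\|\sum_Jg(Z_J)\Big\|^4\le C_\ell N^{2\ell}\,\mathbb E\|g\|^4.\tag{7}$$

Indeed, a term in the expansion has zero mean unless every index occurs at least twice. There are $O(N^{2\ell})$ remaining terms, and each is at most $\mathbb E\|g\|^4$ by Hölder's inequality. The same argument applies when each argument of $g$ ranges over its own independent sample.

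## Appendix B. Gaussian limit of the statistic (Theorem 2)

The main point is that the conditional variance of $U_i$ is not too small.

**Lemma 10.** *Let $g$ be a symmetric, completely degenerate kernel of fixed order $\ell\geq1$, with values in a separable Hilbert space. Suppose that $\mathbb E\|g\|^2=1$ and $\mathbb E\|g\|^4=o(N)$. Then $H=N^{-\ell/2}\sum_{J\subset\{1,\dots,N\},\,|J|=\ell}g(Z_J)$ satisfies $1/\|H\|=O_P(1)$.*

*Proof.* **Step 1: independent sums.** Let $\zeta_1,\dots,\zeta_m$ be i.i.d. symmetric Hilbert-valued variables, and let $\bar\zeta=m^{-1/2}\sum_i\zeta_i$. We claim that

$$\mathbb Ee^{-t\|\bar\zeta\|^2/2}\le\big(1+t\,\mathbb E\|\zeta_1\|^2\big)^{-1/2}+\frac{t^2\,\mathbb E\|\zeta_1\|^4}{2m}.\tag{8}$$

Let $\Gamma$ be an independent isonormal process. The left side equals $\mathbb E\cos(\sqrt t\,\Gamma(\bar\zeta))$. Given $\Gamma$, let $s^2$ and $\mu_4$ be the second and fourth moments of $\Gamma(\zeta_1)$.

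By Taylor's theorem, the conditional characteristic function of $\Gamma(\zeta_1)$ at $\sqrt{t/m}$ is within $t^2\mu_4/(6m^2)$ of $e^{-ts^2/(2m)}$. Their $m$th powers therefore differ by at most $t^2\mu_4/(6m)$.

Now $\mathbb E\mu_4=3\mathbb E\|\zeta_1\|^4$. If $\sigma_j$ are the eigenvalues of the covariance of $\zeta_1$, then
$$\mathbb Ee^{-ts^2/2}=\prod_j(1+t\sigma_j)^{-1/2}\le\Big(1+t\sum_j\sigma_j\Big)^{-1/2}.$$
This proves (8).

**Step 2: decoupling.** Take $\ell$ disjoint blocks of $m=\lfloor N/\ell\rfloor$ indices, and draw an independent copy of the data in each block. For $\omega\in\{0,1\}^\ell$, let $H_\omega$ be computed with the copy in those blocks where $\omega$ equals one. Applying the Cauchy–Schwarz inequality once for each block gives

$$\mathbb P(\|H\|\le\varepsilon)^{2^\ell}\le\mathbb P\big(\|H_\omega\|\le\varepsilon\text{ for all }\omega\big)\le\mathbb P\Big(\Big\|\sum_\omega(-1)^{|\omega|}H_\omega\Big\|\le2^\ell\varepsilon\Big).$$

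Only sets $J$ that meet every block survive in the alternating sum. That sum is therefore $(m/N)^{\ell/2}D$, where

$$D=m^{-\ell/2}\sum_{i_1,\dots,i_\ell=1}^m\tilde g(\tilde Z^1_{i_1},\dots,\tilde Z^\ell_{i_\ell}).$$

Here each $\tilde Z$ consists of an observation and its copy, and $\tilde g$ changes sign when the two are exchanged in any one argument. Also $\mathbb E\|\tilde g\|^2=2^\ell$ and $\mathbb E\|\tilde g\|^4=o(m)$.

**Step 3: induction.** We show that $1/\|D\|=O_P(1)$ for every sum of this form whose kernel has these sign changes, a fixed positive second moment, and fourth moment $o(m)$. We use induction on $\ell$; the case $\ell=0$ is trivial.

Regard the first argument of $\tilde g$ as a free variable. Summing over the other blocks gives a sum $D'$ of order $\ell-1$, with values in an $L^2$ space of Hilbert-valued functions. Its kernel has the same second moment and, by Jensen's inequality, no larger fourth moment.

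Given the other blocks, $D=m^{-1/2}\sum_iD'(\tilde Z_i^1)$ is a normalized sum of i.i.d. symmetric terms with second moment $\|D'\|^2$. By (8) and (7), for each fixed $t$,

$$\mathbb Ee^{-t\|D\|^2/2}\le\mathbb E(1+t\|D'\|^2)^{-1/2}+o(1).$$

Let $m\to\infty$ and then $t\to\infty$. The right side tends to zero by the induction hypothesis. Since $\mathbb P(\|D\|\le t^{-1/2})\le e^{1/2}\,\mathbb Ee^{-t\|D\|^2/2}$, the claim follows. ∎

*Proof of Theorem 2.* Fix $k$, and normalize so that $\mathbb Eh_k^2=1$. Let $\mathcal F$ be generated by the first $N_{k-1}$ observations, and put $\bar U_i=N_{k-1}^{-(r-1)/2}U_i$. Given $\mathcal F$, the variables $\bar U_i$ with $N_{k-1}<i\le N_k$ are i.i.d. and centered.

Their conditional variance $\sigma^2$ equals $\|H\|^2$ in Lemma 10, for the $L^2$-valued kernel $g(z_J)=h_k(\cdot,z_J)$. Hence $1/\sigma=O_P(1)$. By (7), applied with $Z_i$ held fixed, $\mathbb E\bar U_i^4=O(\mathbb Eh_k^4)=o(n)$. Therefore

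$$\frac{\mathbb E[\bar U_i^4\mid\mathcal F]}{(N_k-N_{k-1})\sigma^4}\to0\quad\text{in probability.}$$

Lyapunov's theorem for the numerator and Chebyshev's inequality for the denominator give $\mathbb E[e^{isT_k}\mid\mathcal F]\to e^{-s^2/2}$ in probability. Since $T_1,\dots,T_{k-1}$ are $\mathcal F$-measurable, induction on $k$ gives the joint limit. ∎

## Appendix C. The Gaussian model (Proposition 3)

For $\xi\in\mathbb R^n$, let $\xi^{[r]}=(\prod_{i\in I}\xi_i)_I$. Associate with a design the polynomials

$$p(\xi)=\langle w,\xi^{[r]}\rangle,\qquad v(\xi)=\langle\xi^{[r]},B\xi^{[r]}\rangle=\sum_lf_l(\xi)^2,$$

where $B=\sum_lb_lb_l^\top$ and $f_l(\xi)=\langle b_l,\xi^{[r]}\rangle$. The polynomials $p$ and $f_l$ are multilinear, and hence harmonic.

For $\xi\sim N(0,I_n)$, the entries of $\xi^{[r]}$ are centered and orthonormal. Thus $\mathbb Ep^2=1$ and $\mathbb Ev=\operatorname{tr}B$. By Fact 7(a) and Minkowski's inequality, every moment of $p$ and of $v$ is bounded in $n$.

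Under the null, the columns $\xi^{(j)}=(X_{ij}-Y_{ij})_{i\le n}$ are i.i.d. $N(0,I_n)$, and $\mathbf h=\sum_j\lambda_j(\xi^{(j)})^{[r]}$. Therefore

$$S=\sum_j\lambda_jp(\xi^{(j)}),\qquad V=\sum_j\lambda_j^2v(\xi^{(j)})+\mathrm{Rem},\qquad\mathbb E\,\mathrm{Rem}^2\le2\|\lambda\|_2^4\|B\|_F^2.\tag{9}$$

The last bound holds because the cross terms from different unordered pairs of columns are uncorrelated.

Consider a block of $m\to\infty$ coordinates, each with weight $m^{-1/2}$. By Lyapunov's theorem, its contribution to $S$ is asymptotically $N(0,1)$. By Chebyshev's inequality, its contribution to the sum in $V$ tends to one in probability. If $K$ designs use the same block, their numerators are asymptotically jointly normal with covariances $\langle w_j,w_k\rangle$.

*Proof of Proposition 3.* The assumption on $\mu$ gives $n\mu^2\to0$. For $f=\langle b,(\cdot)^{[r]}\rangle$,

$$f(\xi+\mu\mathbf 1)-f(\xi)-f(\mu\mathbf 1)=\sum_{l=1}^{r-1}\frac{\mu^l}{l!}\nabla^lf(\xi)[\mathbf 1,\dots,\mathbf 1].$$

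The right side is centered. By Fact 7(a), its $L^2$ norm is at most $\sum_{l=1}^{r-1}(rn\mu^2)^{l/2}\|b\|_2=o(1)\|b\|_2$, uniformly in $b$.

Summing over the independent columns gives $\mathbf h=\mathbf h^0+\mathbf m+\mathbf e$. Here $\mathbf h^0$ has the null distribution, $\mathbf m=\delta\binom nr^{-1/2}\mathbf 1$, and $\mathbb E\langle b,\mathbf e\rangle^2=o(1)\|b\|_2^2$ uniformly in $b$.

It follows that $S_k=\langle w_k,\mathbf h^0\rangle+\delta e(w_k)+o_P(1)$. Also $\mathbf m^\top B_k\mathbf m\le\delta^2\|B_k\|_F\to0$ and $\mathbb E\,\mathbf e^\top B_k\mathbf e=o(1)$. By the triangle inequality for $\|B_k^{1/2}\cdot\|_2$, we get $V_k\to1$ in probability. The null limit described above completes the proof. ∎

## Appendix D. The lower bounds (Theorems 4 and 5)

We treat the two theorems together, with $K=1$ for Theorem 4. It suffices to work along a subsequence on which each $e(w_k)$ converges to some $e_k$, and on which

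$$\big(p_k(\xi),v_k(\xi)\big)_{k\le K}\Rightarrow(\tilde S_k,\tilde V_k)_{k\le K},\qquad\xi\sim N(0,I_n).$$

All joint moments converge as well, by the moment bounds in Appendix C. We must show that $\sum_ke_k^2\le\gamma_K$.

The key step is to prove, after relabeling the designs, that

$$\mathbb E[R\,\tilde S_k^{2l}]=(2l-1)!!\;\mathbb E[R\,\tilde V_k^l],\qquad\mathbb E[R\,\tilde S_k^{2l+1}]=0\tag{10}$$

for all $k\le K$, all $l\ge0$, and all polynomials $R$ in $\tilde S_1,\dots,\tilde S_{k-1}$. Section D.1 converts exact size into algebraic identities. Sections D.2 and D.3 derive (10) under the hypotheses of Theorems 4 and 5, respectively. Section D.4 derives the efficiency bound from (10).

### D.1 From exact size to algebraic identities

Introduce indeterminates $s=(s_k)$ and $t=(t_k)$, and put $\eta_k=t_k+s_k^2/2$. In multi-index notation, define for $\nu\in\mathbb N^K$

$$M_\nu=\sum_{a+2b=\nu}\frac{\mathbb E[\tilde S^a\tilde V^b]}{a!\,b!}\,s^at^b.$$

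Say that a polynomial has *weight* $\nu$ if all its monomials $s^at^b$ satisfy $a+2b=\nu$. This notion is unchanged if we use the variables $(s,\eta)$.

For $x\in\mathbb R^K$, let $F_x(q,v)=\prod_k\Phi(q_k-x_k\sqrt{v_k})$. Define a linear functional on polynomials by
$$\mathcal L_x(s^at^b)=\partial_q^a\partial_v^bF_x(0,\mathbf 1).$$

**Lemma 11.** *With $(y)_b=y(y+1)\cdots(y+b-1)$, we have*

$$\mathcal L_x(s^a\eta^b)=\prod_k(-1)^{b_k}\,(a_k/2)_{b_k}\,\Phi^{(a_k)}(-x_k).\tag{11}$$

*Suppose that, for all choices of $\lambda^{(1)},\dots,\lambda^{(K)}$, the null probability $\mathbb P(T_k>x_k\text{ for all }k)$ converges to $\prod_k\Phi(-x_k)$. Then*

$$\mathcal L_x\big(M_{\nu^{(1)}}\cdots M_{\nu^{(N)}}\big)=0\tag{12}$$

*for all $N\geq1$ and all nonzero $\nu^{(1)},\dots,\nu^{(N)}$.*

*Proof.* It suffices to prove (11) for $K=1$. The function $\Psi(q,\tau,v)=\Phi\big((q-x\sqrt v)/\sqrt\tau\big)$ satisfies $\partial_\tau\Psi=\frac12\partial_q^2\Psi$. Hence

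$$\mathcal L_x(s^a\eta^b)=\partial_q^a(\partial_\tau+\partial_v)^b\Psi(0,1,1).$$

This is the derivative $\partial_q^a\partial_\tau^b$ of $\Psi(q,\tau,\tau)=\Phi(q/\sqrt\tau-x)$ at $(q,\tau)=(0,1)$, which gives (11).

For (12), fix numbers $\lambda_{kj}\ge0$ for $k\le K$ and $j\le N$. Let the $k$th kernel give these weights to the first $N$ coordinates. Let it also give weight $m^{-1/2}$ to its own block of $m=\lfloor(d-N)/K\rfloor$ further coordinates, and weight zero to the rest. By (9),

$$(T_k)_k\Rightarrow\Bigg(\frac{G_k+\sum_j\lambda_{kj}\tilde S_k^{(j)}}{\big(1+\sum_j\lambda_{kj}^2\tilde V_k^{(j)}\big)^{1/2}}\Bigg)_k.$$

Here the $(\tilde S^{(j)},\tilde V^{(j)})$ are independent copies of $(\tilde S,\tilde V)$, and the $G_k$ are standard normals, independent of each other and of these copies. The hypothesis therefore says that

$$\mathbb E\,F_x\Big(\Big(\sum_j\lambda_{kj}\tilde S_k^{(j)}\Big)_k,\ \Big(1+\sum_j\lambda_{kj}^2\tilde V_k^{(j)}\Big)_k\Big)$$

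is constant on the orthant $\lambda_{kj}\ge0$.

Every derivative of $F_x$ is bounded on $\{v_k\ge1\text{ for all }k\}$, and all moments are finite. We may thus differentiate under the expectation. By independence of the copies, the Taylor coefficient of $\prod_{k,j}\lambda_{kj}^{\nu^{(j)}_k}$ at zero is the left side of (12). It must vanish. ∎

### D.2 One level suffices for one studentizer

**Lemma 12.** *Let $K=1$ and $x\ne0$. If a polynomial $M$ of weight $\nu\ge1$ satisfies $\mathcal L_x(M^m)=0$ for all $m\ge1$, then $M$ is a polynomial in $\eta$ alone.*

*Proof.* **Step 1: a contour integral.** All powers of $s$ in $M$ have the parity of $\nu$. So we can write
$$M^2=\sum_{j=0}^\nu f_js^{2j}\eta^{\nu-j}.$$
Put $g(u)=\sum_jf_j(2u)^j$ and $y=x^2/2>0$. We must show that $g$ is constant.

For $a\ge1$ we have $\Phi^{(a)}(-x)=\mathrm{He}_{a-1}(x)\phi(x)$. By (11) and Fact 9, for $1\le j\le\nu m$,

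$$\mathcal L_x(s^{2j}\eta^{\nu m-j})=(-1)^{\nu m-1}(\nu m-1)!\;x\phi(x)\;2^{j-1}L_{j-1}(y).$$

For $j=0$ the value is zero. Since $x\neq0$, the identity $\mathcal L_x(M^{2m})=0$ becomes

$$\sum_{j\ge1}L_{j-1}(y)\,[u^j]\,g(u)^m=0,$$

where $[u^j]$ extracts a coefficient. Define, for $|u|>1$,

$$\omega(u)=u^{-2}(1-1/u)^{-3/2}e^{-y/(u-1)}=\sum_{i\ge0}L_i(y)\,u^{-i-2}.$$

We have shown that $\oint_{|u|=2}g(u)^m\omega(u)\,du=0$ for $m\ge1$. This also holds for $m=0$. Summing a geometric series gives

$$\oint_{|u|=2}\frac{\omega(u)}{g(u)-z}\,du=0\qquad\text{for all large }|z|.$$

**Step 2: residues.** Suppose that $g$ has degree $D\ge1$. On a half-plane $\{\operatorname{Re}z>C\}$ with $C$ large, the roots $u_1(z),\dots,u_D(z)$ of $g(u)=z$ are simple and holomorphic. They lie outside the circle $|u|=2$ and tend to infinity with $z$.

The integrand is $O(|u|^{-3})$ at infinity, so its residues at these roots sum to zero:

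$$\sum_{i=1}^Da_i(z)e^{b_i(z)}=0,\qquad a_i=\frac{u_i^{-2}(1-1/u_i)^{-3/2}}{g'(u_i)},\qquad b_i=\frac{-y}{u_i-1}.\tag{13}$$

The $a_i$ and $b_i$ are algebraic functions of $z$, and $a_i\not\equiv0$. For $i\ne j$, the difference $b_i-b_j$ is nonzero and tends to zero at infinity, so it is not constant.

**Step 3: no such relation exists.** Take a relation among the $e^{b_i}$, with nonzero algebraic coefficients, that has as few terms as possible. It has at least two terms. Dividing by one of them gives
$$1+\sum_i\tilde a_ie^{\tilde b_i}=0,$$
where the $\tilde a_i\not\equiv0$ are algebraic and the $\tilde b_i$ are nonconstant algebraic functions.

Differentiating gives a shorter relation, whose coefficients must all vanish. Thus $d\tilde a_i/\tilde a_i=-d\tilde b_i$.

Regard $\tilde a_i$ and $\tilde b_i$ as meromorphic functions on a compact Riemann surface. The differential $d\tilde a_i/\tilde a_i$ has at most simple poles. The nonconstant function $\tilde b_i$ has a pole, and there $d\tilde b_i$ has a pole of order at least two. This contradiction shows that $g$ is constant. ∎

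Under the hypothesis of Theorem 4, Lemma 11 applies with $x=z_{1-\alpha}\neq0$, and gives $\mathcal L_x(M_\nu^m)=0$ for all $\nu,m\ge1$. By Lemma 12, $M_{2l+1}=0$ and $M_{2l}$ is a multiple of $(t+s^2/2)^l$. Comparing the coefficients of $s^{2l}$ and $t^l$ yields
$$\frac{\mathbb E\tilde S^{2l}}{(2l)!}=\frac{\mathbb E\tilde V^l}{2^l\,l!}.$$
Together with $M_{2l+1}=0$, this proves (10) for $K=1$.

### D.3 Joint normality forces an ordering

**Lemma 13.** *For jointly Gaussian designs, there is an index $k$ such that no $M_\nu$, written in the variables $(s,\eta)$, depends on $s_k$.*

*Proof.* Suppose instead that for each $k$ some $M_{\nu^{(k)}}$ depends on $s_k$. Then the product $M=\prod_kM_{\nu^{(k)}}$ depends on every $s_k$. By (12), $\mathcal L_x(M^m)=0$ for all $m\geq1$ and all $x\in\mathbb R^K$.

The polynomial $M^m$ has a single weight, so in each of its monomials $s^a\eta^b$ the index $a$ determines $b$. The functions $x\mapsto\prod_k\Phi^{(a_k)}(-x_k)$, for $a\in\mathbb N^K$, are linearly independent. Also, $(a_k/2)_{b_k}\neq0$ when $a_k\ge1$. By (11), no monomial of $M^m$ contains all of $s_1,\dots,s_K$.

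For $E\subset\{1,\dots,K\}$, let $M^{[E]}$ be obtained from $M$ by setting $s_k=0$ for $k\in E$, with $\eta$ held fixed. By inclusion–exclusion, the preceding conclusion reads

$$\sum_E(-1)^{|E|}\big(M^{[E]}\big)^m=0\qquad\text{for all }m\ge1.$$

Since $M$ depends on every $s_k$, there is a point at which $M\ne0$ and $M\ne M^{[E]}$ for all nonempty $E$. At this point, the nonzero value of $M$ occurs in the sum with total coefficient one. This is impossible, because the sequences $(z^m)_{m\ge1}$ for distinct nonzero $z$ are linearly independent. ∎

Relabel so that the index in Lemma 13 is $K$. If $\nu_K$ is odd, then $M_\nu=0$. If $\nu_K=2l$, then $M_\nu$ is $(t_K+s_K^2/2)^l$ times a polynomial in the other variables. Comparing coefficients gives (10) for $k=K$.

The remaining $K-1$ designs are also jointly Gaussian. Repeating the argument gives (10) for every $k$.

### D.4 From the moment identities to the sharp constant

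We first show that the studentizer is effectively a polynomial of degree $2r-2$, and bound its leading part.

**Lemma 14.** *For any design, $v'=v-Wv$ has degree at most $2r-2$, and $\|v-v'\|_q\to0$ for every $q<\infty$. The part of $v'$ of degree $2r-2$ is nonnegative and at most $1/(r-1)!+o(1)$ on the unit sphere.*

*Proof.* The coefficient tensor of $v$ is the symmetrization of a tensor with Hilbert–Schmidt norm $\|B\|_F/r!$. By Fact 7(b),
$$\|Wv\|_2^2\le\binom{2r}r\|B\|_F^2\to0.$$
Fact 7(a) extends this to every $q$.

Since each $f_l$ is harmonic, the part of $v'$ of degree $2r-2$ is $\Delta v/2=\sum_l\|\nabla f_l\|_2^2$, where the norm is Euclidean.

Fix a unit vector $u$, and rotate it to the first coordinate vector. Write
$$f_l=f_l(u)\xi_1^r+\xi_1^{r-1}\sum_{i\ge2}\beta_i\xi_i+\cdots.$$
The rotated polynomial is still harmonic. By Fact 7(b), $\mathbb Ef_l^2\ge(r-1)!\sum_i\beta_i^2$. Hence

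$$\|\nabla f_l(u)\|_2^2=r^2f_l(u)^2+\sum_i\beta_i^2\le r^2f_l(u)^2+\frac{\mathbb Ef_l^2}{(r-1)!}.$$

Summing over $l$ gives the bound $r^2v(u)+\operatorname{tr}B/(r-1)!$. Finally, $v(u)\le\|B\|_F\|u^{[r]}\|_2^2\le\|B\|_F\to0$. ∎

Fix $c\in\mathbb R^K$. Passing to a further subsequence, we may assume that the limits

$$m_k=\lim_{n\to\infty}\ \max_{\|u\|_2=1}\Big|\sum_{j\le k}c_jp_j(u)\Big|$$

exist. We set $m_0=0$.

**Lemma 15.** *If (10) holds, then for $1\le k\le K$,*

$$m_k\le\max_{0\le t\le1}\Bigg\{m_{k-1}t^{r/2}+|c_k|\sqrt{\frac{t^{r-1}(1-t)}{(r-1)!}}\Bigg\}.$$

*Proof.* Put $A=\sum_{j<k}c_jp_j$ and $\tilde A=\sum_{j<k}c_j\tilde S_j$. Let $G,G'$ be independent standard normals. We compare two bounds on the high moments of $\tilde A+c_k\tilde S_k$.

**Step 1: a lower bound.** Let $f$ be harmonic and homogeneous of degree $r$, and let $u$ be a unit vector. Rotating and applying Fact 7(b) gives
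$$\mathbb E[f(\xi)\mid\langle u,\xi\rangle]=f(u)\,\mathrm{He}_r(\langle u,\xi\rangle).$$
Apply this to $f=A+c_kp_k$, at a maximizer $u$ of $|f|$ on the sphere. By Jensen's inequality and convergence of moments, for each integer $q\ge1$,

$$\|\tilde A+c_k\tilde S_k\|_{2q}\ge m_k\,\|\mathrm{He}_r(G)\|_{2q}.\tag{14}$$

**Step 2: pointwise bounds.** The polynomials $A$ and $v_k'$ have bounded degrees and bounded $L^2$ norms. By Fact 7(a) and Markov's inequality, there is a closed set $\mathcal K\subset\mathbb R^n$ of Gaussian measure at least $1/2$ on which both polynomials and all their derivative tensors are bounded in Hilbert–Schmidt norm. The bound does not depend on $n$.

Let $\rho=\operatorname{dist}(\xi,\mathcal K)$. Expand each polynomial about a point of $\mathcal K$ nearest to $\xi$, and use Lemma 14 for the leading part of $v'_k$. For any $\varepsilon>0$ and all large $n$, we obtain

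$$|A(\xi)|\le\bar A(\rho):=(m_{k-1}+\varepsilon)\rho^r+C_\varepsilon,$$
$$|v_k'(\xi)|\le\bar V(\rho):=\Big(\frac1{(r-1)!}+\varepsilon\Big)\rho^{2r-2}+C_\varepsilon.$$

The constant $C_\varepsilon$ does not depend on $n$. By Fact 8, $\rho$ is stochastically smaller than $|G'|$.

**Step 3: an upper bound.** By (10),

$$\mathbb E(\tilde A+c_k\tilde S_k)^{2q}=\sum_{l=0}^q\binom{2q}{2l}(2l-1)!!\;c_k^{2l}\;\mathbb E[\tilde A^{2q-2l}\tilde V_k^l].$$

By Lemma 14, each expectation on the right is the limit of $\mathbb E[A^{2q-2l}(v_k')^l]$. Step 2 therefore bounds the sum by

$$\mathbb E\Big(\bar A(|G'|)+c_k\sqrt{\bar V(|G'|)}\;G\Big)^{2q}.$$

Put $\varrho^2=G^2+G'^2$ and $t=G'^2/\varrho^2$. The expression in parentheses is at most $\kappa_\varepsilon\varrho^r+C'_\varepsilon(1+\varrho)$ in absolute value, where

$$\kappa_\varepsilon=\max_{0\le t\le1}\Big\{(m_{k-1}+\varepsilon)t^{r/2}+|c_k|\sqrt{\Big(\tfrac1{(r-1)!}+\varepsilon\Big)t^{r-1}(1-t)}\Big\}.$$

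Together with (14), this gives

$$m_k\|\mathrm{He}_r(G)\|_{2q}\le\kappa_\varepsilon\|\varrho^r\|_{2q}+C_\varepsilon'(1+\|\varrho\|_{2q}).$$

As $q\to\infty$, Stirling's formula shows that $\|\mathrm{He}_r(G)\|_{2q}$ and $\|\varrho^r\|_{2q}$ are both asymptotic to $(2qr/e)^{r/2}$. The last term is $O(\sqrt q)$, which is negligible since $r\geq2$. Hence $m_k\le\kappa_\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorems 4 and 5.* Sections D.2 and D.3 give (10) in the respective cases. We show by induction on $k$ that

$$r!\,m_k^2\le\gamma_k\sum_{j\le k}c_j^2.$$

This is trivial for $k=0$. For the inductive step, Lemma 15 and the Cauchy–Schwarz inequality give

$$r!\,m_k^2\le\max_{0\le t\le1}\Big\{\Big(\gamma_{k-1}t^r\sum_{j<k}c_j^2\Big)^{1/2}+|c_k|\big(r\,t^{r-1}(1-t)\big)^{1/2}\Big\}^2\le\gamma_k\sum_{j\le k}c_j^2,$$

where the last step uses (2).

At the unit vector $u=\mathbf 1/\sqrt n$, we have
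$$p_k(u)=n^{-r/2}\binom nr^{1/2}e(w_k)\to e_k/\sqrt{r!}.$$
Hence $\big(\sum_kc_ke_k\big)^2\le r!\,m_K^2\le\gamma_K\|c\|_2^2$. Taking $c_k=e_k$ yields $\sum_ke_k^2\le\gamma_K$, which proves both efficiency bounds.

It remains to deduce the statements about power. For jointly Gaussian designs, taking every $\lambda^{(k)}$ equal to $d^{-1/2}\mathbf 1$ shows that $\langle w_j,w_k\rangle\to0$ for $j\ne k$, by Appendix C. Proposition 3 thus applies in both theorems. By the Cauchy–Schwarz inequality, the limiting power is at most $\Phi(\delta\sqrt{\gamma_K}-z_{1-\alpha})$. By (5), the test (4) attains this value. ∎
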